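# Thompson Sampling for Noisy-Context Bandits with an Arbitrary Noise Law: The Exact Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear contextual bandits (CBs) in which the context is seen through additive noise of unknown law, and the agent competes with a Bayesian oracle that knows this law. Existing $\sqrt T$ guarantees against this oracle take the noise to be known or Gaussian. We allow an arbitrary noise law and determine the minimax regret exponent for every context density and feature map satisfying mild conditions. The exponent depends on one number $\rho\in[0,2]$, the integrability index of the Fourier transform of the features multiplied by the context density. If the agent may inspect $T^\beta$ true contexts after acting, the exponent is
$$\frac12+\frac{\rho}{4}\min\Big\{1-\beta,\ \frac{2}{2+\rho}\Big\}.$$
It thus equals $(1+\rho)/(2+\rho)\le 3/4$ with unobserved true contexts and $1/2$ with delayed true contexts. Thompson sampling (TS) meets this bound for every prior, and an algorithm based on linear programming meets it without a prior.

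## I. Introduction

In a contextual bandit, an agent repeatedly receives side information, chooses an action and collects a reward. The side information is often a measurement or a forecast, while the reward depends on the underlying true context. The natural benchmark is then the *Bayesian oracle*, which knows the reward model and the noise channel and acts on the predictive distribution of the true context. An agent that does not know the channel must learn to de-noise while it learns to act. We determine what this costs.

*Related Works:* Kirschner and Krause (2019) obtain $\tilde O(\sqrt T)$ regret when the predictive distribution is given to the agent. Kim et al. (2023) obtain this rate in a Gaussian model with unknown parameters. Guo et al. (2024) allow non-Gaussian noise of known covariance, provided it is too small to change the best action.

The closest work is Jose and Moothedath (2024), whose model we adopt: the context distribution is known, the channel is unknown, and true contexts are either never observed or observed after the reward. They analyze TS for a Gaussian channel with unknown mean. Their bound for unobserved contexts requires a prior variance of order $1/T$, and they leave general distributions for future work. They support the benefit of delayed contexts by comparing upper bounds.

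Results for Hölder-smooth CBs (Perchet and Rigollet, 2013) do not cover our problem, since the oracle's mean reward can be discontinuous. Reductions to regression (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022) leave the statistical rate to be determined. Fourier decay is known to affect rates in mixture density estimation (Kim, 2014; Gao and van der Vaart, 2016).

| Reference | Noise law | True contexts | Regret | Bound in $T$ |
|---|---|---|---|---|
| Kirschner and Krause (2019) | predictive law given | none or delayed | frequentist | $\tilde O(\sqrt T)$ |
| Kim et al. (2023) | Gaussian | none | frequentist | $\tilde O(\sqrt T)$ |
| Guo et al. (2024) | small, known covariance | none | frequentist | $\tilde O(T^{2/3})$ |
| Jose and Moothedath (2024) | Gaussian | none (narrow prior) or delayed | Bayesian | $\tilde O(\sqrt T)$ |
| **This paper** | **arbitrary** | **any budget** | **both** | **exact exponent** |

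*Table I: Guarantees for noisy CBs.*

*Motivation and Problem Setting:* The shape of a measurement error is seldom known, and this raises two questions. Is $\sqrt T$ regret still possible? How much are true contexts worth? We answer both by letting the noise law be arbitrary and giving the agent a budget of true contexts.

For example, take Gaussian contexts and threshold features, in any fixed dimension. We show that the optimal regret is $\tilde\Theta(T^{2/3})$ without true contexts and $\tilde\Theta(\sqrt T)$ with all of them. A budget of up to $T^{1/3}$ true contexts does not improve the exponent.

*Challenges and Novelty:* The main difficulty is a lower bound that holds for *each given* context density and feature map. Only the noise law is at our disposal, and it must stay nonnegative. Changes to it also show up in the noisy contexts, in the rewards of all actions and in the inspected contexts. We first tilt the noise law exponentially, so that two actions tie on a whole region. We then add oscillations with random signs at approximate local maxima of the spectrum.

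For the upper bound, the information that TS gains about the full noise law is too crude a measure. We instead track the information it gains about a short description, consisting of a few Fourier components and an imaginary sample of noise vectors.

## II. Problem Setting

There are $K\ge2$ actions, a known context density $p$ on $\mathbb R^d$, and a known feature map $\phi(a,c)\in\mathbb R^m$ with $\|\phi\|_2\le1$. Write $Q_L=[-L,L]^d$. An *environment* $\omega$ consists of:

- a vector $\theta$ with $\|\theta\|_2\le 1$;
- an arbitrary probability measure $\gamma$ on $Q_L$;
- for each $(a,c)$, a 1-sub-Gaussian reward law with mean $f(a,c)=\phi(a,c)^\top\theta$.

> **Setting 1: CBs with a budget of $B\le T$ true contexts.** For $t=1,\dots,T$:
> 1. The environment draws $c_t\sim p$ and $z_t\sim\gamma$ independently.
> 2. The agent sees $\hat c_t=c_t+z_t$ and chooses $a_t\sim\pi_t(\cdot|\hat c_t)$.
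> 3. It receives $r_t$, drawn from the reward law at $(a_t,c_t)$.
> 4. It may then request $c_t$, in at most $B$ rounds overall.

The cases $B=0$ and $B=T$ are the unobserved and delayed settings of Jose and Moothedath (2024).

### A. Minimax and Bayesian Cumulative Regret

Put $p_\gamma=p*\gamma$ and $g_a=(f(a,\cdot)p)*\gamma$. The noisy context has density $p_\gamma$, and the mean reward of $a$ given $\hat c_t=x$ is $\mu(a,x)=g_a(x)/p_\gamma(x)$. The oracle maximizes $\mu(\cdot,\hat c_t)$, so the regret is
$$\mathcal R^T(\pi|\omega)=\sum_{t=1}^T\mathbb E\int\sum_a\pi_t(a|x)\big[\max_b g_b(x)-g_a(x)\big]dx. \tag{1}$$
The minimax regret is $\mathcal R^*(T,B)=\inf_\pi\sup_\omega\mathcal R^T(\pi|\omega)$. The Bayesian regret $\mathcal R^T(\pi)$ is the average of (1) under a prior on a standard Borel family of environments.

### B. The Spectrum

Let $\mathcal K$ consist of $p$ and the $Km$ functions $\phi_i(a,\cdot)p$. With $\mathcal Fk(\xi)=\int k(c)e^{-2\pi i\xi\cdot c}dc$, define
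$$F(\xi)=\Big(\sum_{k\in\mathcal K}|\mathcal Fk(\xi)|^2\Big)^{1/2},\qquad \rho=\inf\Big\{q>0:\int F^q<\infty\Big\}.$$

**Assumption II.1.** The density $p$ is bounded, $\int e^{\alpha\|c\|_1}p(c)dc<\infty$ for some $\alpha>0$, and $\int\|\xi\|^{2s}F(\xi)^2d\xi<\infty$ for some $s\in(0,1]$. Either $L=\log^2T$, or $L\ge1$ is constant and $p$ is supported in $Q_{L/4}$.

We assume this throughout. It allows jumps in $p$ and $\phi$, and it implies $\rho\le2$.

The pair $(p,\phi)$ is fixed and $T$ is large. The symbol $\lesssim$ hides constants and powers of $\log T$ that depend only on $(p,\phi)$, and on $L$ when it is constant. A quantity is *negligible* if it is $O(T^{-C})$ for every $C$. For instance, $\mathbb P(c_t\notin Q_{L/4})$ is negligible. So is the mass that a noise law with exponential tails puts outside $Q_{\log^2T}$.

Partition $\mathbb R^d$ into the unit cubes of the integer lattice, called *cells*. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the integrals of $F^2$ over the cells, in decreasing order. Define
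$$N_-=\max\Big\{N:\lambda_N\ge\frac{N+B}{T}\Big\},\qquad N_+=\min\Big\{N\ge1:\frac1N\sum_{j>N}\lambda_j\le\frac{N+B}{T}\Big\},$$
with $N_-=1$ if the first set is empty. Both are $O(\sqrt T)$ because $\sum_j\lambda_j<\infty$. We will show that the regret lies between $\sqrt{TN_-}$ and $\sqrt{TN_+}$. The next lemma shows that these have the same exponent. All proofs are in the appendices.

**Lemma II.1.** Let $B=\lfloor T^\beta\rfloor$ with $\beta\in[0,1]$, or let $B=\beta=0$. Then
$$\limsup_{T\to\infty}\frac{\log N_-}{\log T}=\limsup_{T\to\infty}\frac{\log N_+}{\log T}=\frac\rho2\min\Big\{1-\beta,\frac2{2+\rho}\Big\}.$$

## III. TS for CB with an Unknown Noise Law

Let $\mathcal H_t$ denote everything observed before $a_t$ is chosen, including $\hat c_t$. The agent and the oracle break ties by the same fixed rule.

> **Algorithm 1 ($\pi^{\rm TS}$).** In round $t$:
> 1. Sample an environment from the posterior given $\mathcal H_t$.
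> 2. Play the oracle action of the sampled environment at $\hat c_t$.
> 3. Request $c_t$ if $t\le B$.

### A. Bayesian Regret Analysis

In this section and the next, set
$$N=N_+,\qquad Q=Q_{2L},\qquad w=2\sqrt{N(N+B)/T}.$$
The first lemma places all translates of the functions in $\mathcal K$ near one small subspace.

**Lemma III.1.** There is a subspace $U\subset L^2(Q)$ with $\dim U\lesssim N$ such that $\operatorname{dist}(k(\cdot-z),U)\le w$ for all $k\in\mathcal K$ and $z\in Q_L$. There is also a rounding map $z\mapsto[z]$ onto a grid $\mathcal Z\subset Q_L$ of size $T^{O(1)}$ with $\|k(\cdot-z)-k(\cdot-[z])\|_2\le T^{-2}$.

The second lemma combines the information ratio (Russo and Van Roy, 2016; Neu et al., 2022) with the rate-distortion idea of Dong and Van Roy (2018).

**Lemma III.2.** Let $Z$ be a finite-valued function of $\omega$ and of independent randomness, with entropy $H(Z)$. If each $\tilde\mu_t(a)$ is a function of $(Z,\mathcal H_t)$, then
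$$\mathcal R^T(\pi^{\rm TS})\le2\sqrt{KT\,H(Z)}+2\sum_{t=1}^T\mathbb E\max_a|\mu(a,\hat c_t)-\tilde\mu_t(a)|.$$

We let $Z$ record $\theta$, the components of the functions $k*\gamma$ in $U$, and $N$ imaginary draws from $\gamma$. The components outside $U$ are then reconstructed from these draws and the revealed noise vectors. This gives the following bound.

**Theorem III.1.** Uniformly over all priors and all $B$, we have $\mathcal R^T(\pi^{\rm TS})\lesssim\sqrt{TN_+}$.

## IV. A Prior-Free Algorithm

Exact posterior sampling may be expensive, and its guarantee is an average over the prior. Our second algorithm estimates $g=(g_a)_a$ directly, which avoids dividing by the unknown density $p_\gamma$.

For a policy $\pi$ with positive probabilities and for $u,v:Q\to\mathbb R^K$, let
$$\langle u,v\rangle_\pi=\int_Q\sum_a\pi(a|x)u_a(x)v_a(x)\,dx.$$
Let $n_e=2^e\lceil\log^2T\rceil$. Epoch $e\ge0$ consists of the rounds $n_e<t\le2n_e$.

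**Lemma IV.1.** Suppose the first $B$ true contexts are requested, and a policy $\pi$ determined by the past is used throughout epoch $e$. There is an estimator $\hat g$ such that, with probability at least $1-2T^{-2}$,
$$\|\hat g-g\|_\pi\le\epsilon_e:=\sqrt{\Gamma/n_e},$$
where $\Gamma$ is known and $n_0\le\Gamma\lesssim N$. The estimator solves at most one linear program of size $T^{O(1)}$, built from the data and from integrals of known functions.

We feed this estimator into inverse gap weighting (Abe and Long, 1999), and adapt the epoch analysis of Simchi-Levi and Xu (2022) to Lebesgue measure.

> **Algorithm 2 ($\pi^{\rm LP}$).** Request the first $B$ true contexts. Act arbitrarily if $t\le n_0$ or $\hat c_t\notin Q$. Set $\hat g^0=0$. In epoch $e$:
> 1. Put $\kappa_e=\sqrt{K|Q|}/(4\epsilon_e)$.
> 2. At $x$, fix a maximizer of $\hat g^e_b(x)$. Give every other action the probability $\pi_e(a|x)=\big(K+\kappa_e[\max_b\hat g^e_b(x)-\hat g^e_a(x)]\big)^{-1}$, and give the rest to the maximizer.
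> 3. At the end of the epoch, compute $\hat g^{e+1}$ by Lemma IV.1.

**Theorem IV.1.** For all $B$, we have $\sup_\omega\mathcal R^T(\pi^{\rm LP}|\omega)\lesssim\sqrt{TN_+}$.

## V. Lower Bound and the Regret Exponent

A lower bound needs the features to matter for the choice of action. A *contrast* is a function $\phi_i(a,\cdot)-\phi_i(a',\cdot)$ with $a\ne a'$.

**Assumption V.1.** (i) Each action $a$ has an intercept: some vector $\vartheta_a$ satisfies $\phi(b,c)^\top\vartheta_a=\mathbf 1\{b=a\}$. (ii) Each $\phi_i(a,\cdot)$ is a linear combination of contrasts and a constant, and some contrast is not $p$-a.s. constant.

This holds for the usual model with one parameter vector per action, $\phi(a,c)\propto e_a\otimes(1,v(c))$, for every bounded $v$ that is not $p$-a.s. constant.

**Theorem V.1.** Under Assumption V.1, for each $T$ and $B$ there is a prior under which every policy, with any adaptive request rule, has Bayesian regret $\gtrsim\sqrt{TN_-}$.

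Combining Lemma II.1 with Theorems III.1, IV.1 and V.1 gives our main result.

**Theorem V.2.** Under Assumptions II.1 and V.1,
$$\sqrt{TN_-}\ \lesssim\ \mathcal R^*(T,B)\ \lesssim\ \sqrt{TN_+}. \tag{2}$$
For $B=\lfloor T^\beta\rfloor$ with $\beta\in[0,1]$, and for $B=\beta=0$,
$$\limsup_{T\to\infty}\frac{\log\mathcal R^*(T,B)}{\log T}=\frac12+\frac\rho4\min\Big\{1-\beta,\frac2{2+\rho}\Big\}.$$
Both statements also hold for the Bayesian regret of TS, maximized over priors.

If $0<\rho<2$ and $\lambda_j=j^{-2/\rho}$ up to logarithmic factors, the two sides of (2) agree up to logarithmic factors for every $T$ and $B$.

The theorem also gives the value of true contexts. They leave the exponent unchanged until $\beta$ exceeds $\rho/(2+\rho)$. When $\rho>0$, no budget $T^\beta$ with $\beta<1$ restores the exponent $1/2$.

## VI. Examples and Final Remarks

Take $\phi(a,c)\propto e_a\otimes(1,v(c))$, with $v$ applied coordinatewise. Table II gives the minimax regret up to logarithmic factors.

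| Context density | Features $v$ | $\rho$ | $B=0$ | $B=T$ |
|---|---|---|---|---|
| Standard Gaussian | $\tanh c_i$ | $0$ | $T^{1/2}$ | $T^{1/2}$ |
| Standard Gaussian | $c_i$ clipped to $[-1,1]$ | $1/2$ | $T^{3/5}$ | $T^{1/2}$ |
| Standard Gaussian | $\mathbf 1\{c_i>0\}$ | $1$ | $T^{2/3}$ | $T^{1/2}$ |
| Uniform on $[-1,1]^d$ | $c_i$ | $1$ | $T^{2/3}$ | $T^{1/2}$ |
| Uniform on the unit ball | $c_i$ | $\frac{2d}{d+1}$ | $T^{\frac{3d+1}{4d+2}}$ | $T^{1/2}$ |

*Table II: Optimal regret with an unknown noise law.*

In the Gaussian rows the transforms factor over coordinates. In the first row they decay exponentially, by analyticity. In the second and third, integration by parts gives leading terms proportional to $\xi_i^{-2}\sin2\pi\xi_i$ and $\xi_i^{-1}$. Hence $\lambda_j\asymp j^{-4}$ and $\lambda_j\asymp j^{-2}$, respectively.

For the cube, the integral of $F^2$ over the cell at $n\in\mathbb Z^d$ is of order $\prod_i(1+|n_i|)^{-2}$, so $\lambda_j=j^{-2}$ up to logarithms. For the ball, Bessel asymptotics give $F(\xi)\asymp\|\xi\|^{-(d+1)/2}$ at infinity, so $\lambda_j\asymp j^{-(d+1)/d}$. Thus even linear rewards rule out $\sqrt T$ regret, and the universal exponent $3/4$ cannot be lowered.

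Our results concern fixed $K,m,d$, and the hidden powers of $\log T$ grow with $d$. The lower bound uses binary rewards. It extends to Gaussian reward noise when each feature takes at most two values, as in the threshold example (Appendix D). We do not determine whether knowing that the reward noise is Gaussian can lower the exponent for other features.

## Appendix A. Preliminaries

### Proof of Lemma II.1

We first show that
$$\rho=\inf\Big\{q>0:\sum_j\lambda_j^{q/2}<\infty\Big\}. \tag{3}$$
For $q\le2$, Jensen's inequality on each cell gives $\int F^q\le\sum_j\lambda_j^{q/2}$.

For the converse, fix $k\in\mathcal K$ and a cell $I$, and let $y=\sup_I|\mathcal Fk|\le1$. The interpolation inequality on a unit cube (Nirenberg, 1959) states that, for $l\ge2$,
$$\|\nabla u\|_\infty\le C_l\big(\|u\|_\infty+\|u\|_\infty^{1-1/l}\|D^lu\|_\infty^{1/l}\big).$$
Every derivative of $\mathcal Fk$ is bounded on $\mathbb R^d$, because $p$ has all moments. Hence $|\nabla\mathcal Fk|\le C_l'y^{1-1/l}$ on $I$, and $|\mathcal Fk|\ge y/2$ on a subset of $I$ of measure at least $c_ly^{d/l}$. So $\int_IF^q\ge c\,y^{q+d/l}$. Taking the largest $y$ over $k$ and summing over cells, we see that $\int F^q<\infty$ implies $\sum_j\lambda_j^{(q+d/l)/2}<\infty$. Letting $l\to\infty$ proves (3).

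Put $b(q)=\min\{q(1-\beta)/2,\ q/(2+q)\}$. Suppose $0<q\le2$ and $\sum_j\lambda_j^{q/2}<\infty$. Then $\lambda_N\le CN^{-2/q}$, and
$$\frac1N\sum_{j>N}\lambda_j\le\frac{\lambda_N^{1-q/2}}N\sum_j\lambda_j^{q/2}\le C'N^{-2/q}.$$
Therefore $N_-$ and $N_+$ are $O(T^{b(q)})$. Let $q\downarrow\rho$, or take $q=2$ if $\rho=2$.

For the lower estimates we may assume $\rho>0$ and $\beta<1$. Let $0<q<\rho$. By (3), $\lambda_N\ge N^{-2/q}$ for infinitely many $N$. For such $N$, take $T=\lceil CN^{1/b(q)}\rceil$ with $C$ large. Then $(N+B)/T\le N^{-2/q}$, so $N_-\ge N$. Also, for $n\le N/2$ we have $n^{-1}\sum_{j>n}\lambda_j\ge\lambda_N>(n+B)/T$, so $N_+>N/2$. Let $q\uparrow\rho$. ∎

## Appendix B. Analysis of Thompson Sampling

### Proof of Lemma III.1

Let $\xi_j+[0,1)^d$, $j\le N$, be the cells corresponding to $\lambda_1,\dots,\lambda_N$. By Plancherel's theorem, discarding all other frequencies changes $k(\cdot-z)$ by at most $(\sum_{j>N}\lambda_j)^{1/2}\le w/2$ in $L^2$. What remains is
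$$\sum_{j\le N}e^{2\pi i\xi_j\cdot x}\int_{[0,1)^d}\mathcal Fk(\xi_j+\zeta)\,e^{-2\pi i(\xi_j+\zeta)\cdot z}\,e^{2\pi i\zeta\cdot x}\,d\zeta .$$
On $Q$ we have $|2\pi\zeta\cdot x|\le4\pi dL$. Replacing the last exponential by its Taylor polynomial of degree $D=\lceil\log^3T\rceil$ therefore causes a negligible error. This error is below $w/2$, since $w/2\ge T^{-1/2}$.

Take real parts, and let $U$ be spanned by the products of monomials of degree at most $D$ with $\cos(2\pi\xi_j\cdot x)$ and $\sin(2\pi\xi_j\cdot x)$. Then $\dim U\le2N(D+1)^d\lesssim N$.

Finally, Plancherel's theorem and $|e^{iy}-1|\le2|y|^s$ give $\|k(\cdot-z)-k(\cdot-z')\|_2\le C\|z-z'\|^s$. A grid of spacing $cT^{-2/s}$ suffices. ∎

### Proof of Lemma III.2

Let $a_t^*$ be the oracle action, and write
$$\mu_t(a)=\mu(a,\hat c_t),\qquad\bar\mu_t=\mathbb E[\mu_t|\mathcal H_t],\qquad\mu_t^Z=\mathbb E[\mu_t|\mathcal H_t,Z],\qquad D_t=\mu^Z_t-\bar\mu_t.$$
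Given $\mathcal H_t$, the action $a_t$ is independent of $(\omega,Z)$ and has the same law $P_t$ as $a_t^*$. The regret in round $t$ is therefore
$$\mathbb E[\mu_t(a_t^*)-\bar\mu_t(a_t^*)]\le\mathbb E\max_a|\mu_t(a)-\mu_t^Z(a)|+\mathbb ED_t(a_t^*).$$
By the triangle and Jensen inequalities, the first term is at most $2\mathbb E\max_a|\mu_t(a)-\tilde\mu_t(a)|$. For the second, two applications of Cauchy–Schwarz give
$$\mathbb E[D_t(a_t^*)|\mathcal H_t]\le\sum_a\sqrt{P_t(a)\,\mathbb E[D_t(a)^2|\mathcal H_t]}\le\sqrt{K\,\mathbb E[D_t(a_t)^2|\mathcal H_t]}.$$

Since $|f|\le1$, the reward is sub-Gaussian with variance proxy 2 given $(\mathcal H_t,a_t)$. Conditioning further on $Z$ shifts its mean by $D_t(a_t)$. The Donsker–Varadhan inequality thus gives $\mathbb ED_t(a_t)^2\le4I(Z;r_t|\mathcal H_t,a_t)$. By the chain rule, these mutual informations sum to at most $H(Z)$. Cauchy–Schwarz over $t$ completes the proof. ∎

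### Proof of Theorem III.1

We use Maurey's sampling argument (Pisier, 1981) after removing a finite-dimensional part, as in entropy bounds for convex hulls (Carl et al., 1999; Siegel and Xu, 2024).

Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto $U$. Given $\omega$, draw $z_1',\dots,z_N'$ independently from $\gamma$. Let $Z$ consist of:

- the grid points $[z_1'],\dots,[z_N']$;
- the coordinates of $\theta$, rounded to precision $T^{-2}$;
- the coordinates of each $\Pi(k*\gamma)$, $k\in\mathcal K$, in an orthonormal basis of $U$, rounded to precision $T^{-2}$.

All these coordinates are bounded, so $H(Z)\lesssim N$.

Let $\gamma_t$ be the empirical law of the points $[z_i']$ and the noise vectors $z_\tau=\hat c_\tau-c_\tau$ revealed before round $t$. It is built from
$$M_t=N+\min(B,t-1)\ge\frac{t(N+B)}{2T}$$
points. Approximate $k*\gamma$ by the rounded $\Pi(k*\gamma)$ plus $(I-\Pi)(k*\gamma_t)$.

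Before rounding, and given $\omega$, the second term is an average of $M_t$ independent vectors with mean $(I-\Pi)(k*\gamma)$ and norm at most $w$. The expected error in $L^2(Q)$ is therefore at most
$$w/\sqrt{M_t}+O(1/T)=O(\sqrt{N/t}).$$
Using the rounded $\theta$, we obtain approximations $\tilde p$ of $p_\gamma$ and $\tilde g_a$ of $g_a$ with errors of the same order.

Define $\tilde\mu(a,x)$ as $\tilde g_a(x)/\tilde p(x)$ clipped to $[-1,1]$ if $x\in Q$ and $\tilde p(x)>0$, and as $0$ otherwise. On $Q$,
$$p_\gamma|\mu-\tilde\mu|\le|g_a-\tilde g_a|+3|p_\gamma-\tilde p|. \tag{4}$$
Indeed, if $\tilde p\le0$ the left side is at most $p_\gamma\le|p_\gamma-\tilde p|$. Otherwise it is at most $|\tilde p\mu-\tilde g_a|+2|p_\gamma-\tilde p|$, and $g_a=p_\gamma\mu$.

Given $\omega$, $Z$ and the past, $\hat c_t$ has density $p_\gamma$ and leaves $Q$ with negligible probability. Integrating (4) over $Q$ gives $\mathbb E\max_a|\mu(a,\hat c_t)-\tilde\mu(a,\hat c_t)|\lesssim\sqrt{N/t}$. Lemma III.2 now gives the theorem. ∎

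## Appendix C. Analysis of the Prior-Free Algorithm

### Proof of Lemma IV.1

Write $n=n_e$. For a test function $u$ fixed at the start of the epoch, the variables $r_tu_{a_t}(\hat c_t)\mathbf 1\{\hat c_t\in Q\}$ are i.i.d. within the epoch. They have mean $\langle g,u\rangle_\pi$ and second moment at most $2\|p\|_\infty\|u\|_\pi^2$.

Let $Y(u)$ be the median of their means over $C\log T$ blocks. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-T^{-2}$,
$$|Y(u)-\langle g,u\rangle_\pi|\le\zeta\|u\|_\pi,\qquad\zeta=C'\sqrt{\log T/n}, \tag{5}$$
simultaneously over any given list of $T^{O(1)}$ test functions. We work on this event.

Define $v_{i,z}=\big(\phi_i(a,\cdot-z)\,p(\cdot-z)\big)_a$, so that $g=\sum_i\theta_i\int v_{i,z}\,d\gamma(z)$.

*Case $B\le N$.* Here $w\le3N/\sqrt T$. We use a program of Dantzig type (Candès and Tao, 2007) with the projection device of Dalalyan et al. (2017).

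Let $P$ be the $\langle\cdot,\cdot\rangle_\pi$-orthogonal projection onto $U^K$, and let $P^\perp=I-P$. Lemma III.1 gives $\|P^\perp v_{i,z}\|_\pi\le\sqrt Kw$. The test functions are a $\pi$-orthonormal basis of $U^K$ and all $P^\perp v_{i,z}$ with $z\in\mathcal Z$.

Let $\mathcal C$ be the set of linear combinations of the $v_{i,z}$, $z\in\mathcal Z$, whose coefficients have $\ell_1$-norm at most $\sqrt m$. Choose $\hat g\in\mathcal C$ such that
$$|\langle\hat g,u\rangle_\pi-Y(u)|\le2\zeta\|u\|_\pi\quad\text{for every test function }u,$$
and set $\hat g=0$ if there is no solution.

Rounding $\gamma$ to the grid gives $g^\circ\in\mathcal C$ with $\|g^\circ-g\|_\pi\le\zeta$. By (5), $g^\circ$ is a solution. Thus $h=\hat g-g^\circ$ lies in $2\mathcal C$ and satisfies $|\langle h,u\rangle_\pi|\le4\zeta\|u\|_\pi$ for every test function. It follows that
$$\|h\|_\pi^2=\|Ph\|_\pi^2+\langle h,P^\perp h\rangle_\pi\le16\zeta^2K\dim U+8\sqrt{mK}\,\zeta w\lesssim N/n,$$
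where the last step uses $n\le T$.

*Case $B>N$.* Here $w^2\le8NB/T$. Let $\gamma'$ be the empirical law of the first $n'=\min(B,n)\ge Bn/T$ noise vectors, which are known before the epoch. Let $V$ be spanned by $U^K$ and the $m$ functions $\int v_{i,z}d\gamma'(z)$. For a $\pi$-orthonormal basis $(u_l)$ of $V$, set $\hat g=\sum_lY(u_l)u_l$. By (5),
$$\|\hat g-g\|_\pi^2\le\zeta^2\dim V+\operatorname{dist}_\pi(g,V)^2.$$

Put $g'=\sum_i\theta_i\int v_{i,z}d\gamma'(z)$, and let $\Pi$ act on each component. Since $g'+\Pi(g-g')\in V$, the distance is at most the $L^2(Q)^K$ norm of $(I-\Pi)(g-g')$. This norm does not involve $\pi$. The vector is an average of $n'$ independent centered vectors of norm $O(w)$. By the second-moment bound and McDiarmid's inequality, its squared norm is $\lesssim w^2/n'\le8N/n$ with probability at least $1-T^{-2}$. ∎

### Proof of Theorem IV.1

Work on the event that Lemma IV.1 holds in every completed epoch. For a policy $\pi$, let
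$$\mathrm{Reg}(\pi)=\int_Q\sum_a\pi(a|x)[\max_bg_b(x)-g_a(x)]\,dx\le2,$$
and define $\mathrm{Reg}_e$ in the same way with $\hat g^e$ in place of $g$. Put $A=K|Q|$ and $\Delta_e=\sqrt A\,\epsilon_e$. We claim that, for all $\pi$,
$$\mathrm{Reg}(\pi)\le2\,\mathrm{Reg}_e(\pi)+8\Delta_e,\qquad\mathrm{Reg}_e(\pi)\le2\,\mathrm{Reg}(\pi)+8\Delta_e. \tag{6}$$
This holds for $e=0$ because $\Delta_0\ge1$. Assume it holds for $e$.

Every action, including the maximizer, satisfies $1/\pi_e(a|x)\le K+\kappa_e[\max_b\hat g^e_b(x)-\hat g_a^e(x)]$. By Cauchy–Schwarz and (6),
$$\Big|\int_Q\sum_a\pi(a|x)(\hat g_a^{e+1}-g_a)\,dx\Big|\le\epsilon_e\sqrt{A+\kappa_e\mathrm{Reg}_e(\pi)}\le\Delta_e+\tfrac18\mathrm{Reg}_e(\pi)\le2\Delta_e+\tfrac14\mathrm{Reg}(\pi). \tag{7}$$
Applying (7) to $\pi$ and to the oracle policy gives
$$\mathrm{Reg}(\pi)\le\tfrac43\mathrm{Reg}_{e+1}(\pi)+\tfrac{16}3\Delta_e.$$
In particular, the greedy policy for $\hat g^{e+1}$ has $\mathrm{Reg}\le\frac{16}3\Delta_e$. Applying (7) to $\pi$ and to this greedy policy gives
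$$\mathrm{Reg}_{e+1}(\pi)\le\tfrac54\mathrm{Reg}(\pi)+\tfrac{16}3\Delta_e.$$
Since $\frac{16}3\Delta_e=\frac{16\sqrt2}3\Delta_{e+1}\le8\Delta_{e+1}$, (6) holds for $e+1$.

By construction $\mathrm{Reg}_e(\pi_e)\le A/\kappa_e=4\Delta_e$, so $\mathrm{Reg}(\pi_e)\le16\Delta_e$. Summing over epochs gives $\sum_e16n_e\Delta_e\lesssim\sqrt{TN}$. The initial rounds, the contexts outside $Q$ and the failure event contribute $\lesssim1$. ∎

## Appendix D. Proof of Theorem V.1

By Assumption V.1(i), the model contains ordinary bandits with binary rewards and irrelevant contexts. These force Bayesian regret $c\sqrt T$ under a finite prior (Lattimore and Szepesvári, 2020, Ch. 15). We may therefore assume that $N=N_-$ exceeds a large fixed power of $\log T$. In particular,
$$T^{-1/2}\le\tau:=\sqrt{(N+B)/T}\le\sqrt{\lambda_N}.$$
We construct a hypercube of environments, as in Assouad's method. They differ only in the noise law.

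*Step 1: Reward gaps that capture the whole spectrum.* For small $\eta\in\mathbb R^d$, let
$$E_\eta u=\int u\,e^{\eta\cdot c}p\,dc\Big/\int e^{\eta\cdot c}p\,dc.$$
Let $u_0$ be a nonconstant contrast. The function $\eta\mapsto E_\eta u_0-E_0u_0$ is analytic near $0$. By uniqueness of Laplace transforms it is not identically zero, so it vanishes to finite order along some ray. Hence there is $\eta_1$ with $\|\eta_1\|_\infty\le\min(1/L,\alpha/2)$ and
$$|E_{\eta_1}u_0-E_0u_0|\ge cL^{-C}\gtrsim1.$$

Consider the finitely many functions $h=(u-E_\eta u)p$, where $u$ is a contrast and $\eta\in\{0,\eta_1\}$. The two built from $u_0$ differ by a multiple of $p$, so $p$ is a combination of them with coefficients $\lesssim1$. By Assumption V.1(ii), every $k\in\mathcal K$ is then a combination of the functions $h$ with coefficients $\lesssim1$. Conversely, each $h$ is a bounded combination of elements of $\mathcal K$. Therefore
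$$F(\xi)\lesssim\max_h|\mathcal Fh(\xi)|\lesssim F(\xi)\quad\text{for all }\xi. \tag{8}$$

*Step 2: Choice of frequencies.* Let $\ell=\lceil\log^2T\rceil$ and $R=6\ell$, and measure distances in $\|\cdot\|_\infty$. Call $\xi$ a *peak* if $F(\xi)\ge\tau$ and $F\le2F(\xi)$ within distance $R$ of $\xi$.

Each of the top $N$ cells contains a point with $F\ge\tau$. If that point is not a peak, a move of length at most $R$ more than doubles $F$. Since $F$ is bounded, we reach a peak after $O(\log T)$ moves.

Among the peaks so obtained, take a maximal subset with mutual distances greater than $2R$. Each of the $N$ cells lies within $O(R\log T)$ of this subset, so the subset has $\gtrsim N$ points. At most one of them is within $R$ of the origin, and we discard it. By (8) and the pigeonhole principle, there are a single function $h=(u-E_\eta u)p$ and peaks $\xi_1,\dots,\xi_M$, with $N\lesssim M\le N$, such that
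$$|\mathcal Fh(\xi_j)|\gtrsim F(\xi_j),\qquad\|\xi_j-\xi_{j'}\|_\infty>2R\ \ (j\ne j'),\qquad R<\|\xi_j\|_\infty\le T^{O(1)}. \tag{9}$$
The last bound holds because, by Assumption II.1, a cell $I$ with $\int_IF^2\ge1/T$ lies within $CT^{1/(2s)}$ of the origin.

*Step 3: The environments.* Write $u=\phi_i(a,\cdot)-\phi_i(a',\cdot)$. Set
$$f(b,c)=\kappa\,(\phi_i(b,c)+o_b),\qquad o_a=0,\quad o_{a'}=E_\eta u,\quad o_b=-4\ \text{ for all other }b.$$
By Assumption V.1(i), a small constant $\kappa>0$ makes this realizable with $\|\theta\|_2\le1/2$. Rewards take the values $\pm1$, with mean $f$. Every action other than $a$ and $a'$ is pointwise no better than $a'$, and $g_a-g_{a'}=\kappa\,h*\gamma$.

Let $\gamma_0$ be the density on $Q_L$ proportional to $e^{-\eta\cdot z}$. It is at least $b_0=e^{-2d}(2L)^{-d}$ there.

Let $\chi$ be the convolution of $\mathbf 1_{Q_{7L/16}}$ with $\ell$ copies of the uniform density on $Q_{L/(16\ell)}$. Then $\chi$ is even, takes values in $[0,1]$, equals $1$ on $Q_{3L/8}$ and vanishes outside $Q_{L/2}$. The transform of that uniform density has modulus at most $1/2$ when $\|\xi\|_\infty>R$. Hence
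$$\int_{\|\xi\|_\infty>R}|\mathcal F\chi|^2\le4^{-\ell}L^d, \tag{10}$$
which is negligible.

Let $\nu\le b_0/\log T$ be a negative power of $\log T$, to be fixed at the end. Until then, hidden factors do not depend on $\nu$. Define
$$\Psi_j(z)=\delta_j\chi(z)\sin(2\pi\xi_j\cdot z),\qquad\delta_j=\frac{\nu}{\sqrt T\,F(\xi_j)}\le\frac\nu{\sqrt{N+B}}.$$
Each $\Psi_j$ is odd and so has integral zero. Also $\sum_j\delta_j^2\le\nu^2$.

Draw $\sigma$ uniformly from $\{\pm1\}^M$, and call it *good* if $\|\sum_j\sigma_j\Psi_j\|_\infty\le b_0/2$. We use the argument of Salem and Zygmund (1954). At a fixed $z$, Hoeffding's inequality gives
$$\mathbb P\Big(\Big|\sum_j\sigma_j\delta_j\sin(2\pi\xi_j\cdot z)\Big|>b_0/4\Big)\le2e^{-\log^2T/32}.$$
By (9) the sum is $T^{O(1)}$-Lipschitz. A union bound over a net of $Q_{L/2}$ shows that $\sigma$ is good except with negligible probability.

Set $\gamma_\sigma=\gamma_0+\sum_j\sigma_j\Psi_j$ for good $\sigma$, and $\gamma_\sigma=\gamma_0$ otherwise. These are probability densities on $Q_L$, bounded below by $b_0/2$. They define our prior.

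*Step 4: No single sign can be learned.* Let $\sigma$ and $\sigma'$ be good and differ only in coordinate $j$. On $Q_L$,
$$|\gamma_\sigma/\gamma_{\sigma'}-1|\le y:=4\delta_j/b_0\le1/2. \tag{11}$$
Put $k_{b,r}=p\,(1+rf(b,\cdot))/2$. It lies between $p/4$ and $p$, and $|\mathcal Fk_{b,r}|\le CF$.

Given the past, $(\hat c_t,a_t,r_t)$ has density $\pi_t(b|x)\,(k_{b,r}*\gamma_\sigma)(x)$. Bounding the KL divergence by the $\chi^2$ divergence, this triple contributes at most
$$\sum_{b,r}\int\frac{4\,(k_{b,r}*\Psi_j)^2}{k_{b,r}*\gamma_{\sigma'}}\,dx. \tag{12}$$
By (11) the integrand is at most $2|k_{b,r}*\Psi_j|$. Its integral outside $Q_{3L/4}$ is thus at most $2\|\Psi_j\|_1\mathbb P(c_t\notin Q_{L/4})$, which is negligible.

Inside $Q_{3L/4}$ the denominator is at least $b_0/16$. For the numerator, Plancherel's theorem, the peak property and (10) give
$$\|k_{b,r}*\Psi_j\|_2^2\le C\delta_j^2\int F(\xi)^2|\mathcal F\chi(\xi-\xi_j)|^2d\xi\lesssim\delta_j^2F(\xi_j)^2=\nu^2/T.$$
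So (12) is $\lesssim\nu^2/T$.

A request reveals $z_t$, whose conditional density is proportional to $k_{a_t,r_t}(\hat c_t-z)\gamma_\sigma(z)$. By (11), the ratio of these conditional densities under $\sigma$ and $\sigma'$ lies between $\frac{1-y}{1+y}$ and $\frac{1+y}{1-y}$. Each request therefore contributes at most $16y^2\lesssim\nu^2/(N+B)$, whatever has been observed before it.

By the chain rule, the KL divergence between the laws of the full histories is $\lesssim\nu^2$. By Pinsker's inequality, their total variation distance is $\lesssim\nu$.

Fix a round $t$, and let $\bar\sigma$ be the posterior mean of $\sigma$ given the first $t-1$ rounds. The quantity $\mathbb E|\bar\sigma_j|$ equals the total variation distance between the laws of those rounds given $\sigma_j=1$ and given $\sigma_j=-1$. Averaging over the other signs, and using that $\sigma$ is good except with negligible probability, we obtain
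$$\mathbb E\bar\sigma_j^2\le\mathbb E|\bar\sigma_j|\lesssim\nu. \tag{13}$$

*Step 5: The signs decide the best action.* Let $Q'=Q_{L/8}$. If $x\in Q'$ and $c\in Q_{L/4}$, then $x-c\in Q_{3L/8}$, where $\chi=1$ and $\gamma_0$ is a pure exponential. The remaining values of $c$ contribute negligibly, since $\|\eta\|_\infty\le\alpha/2$.

By construction $\int h(c)e^{\eta\cdot c}dc=0$, so $h*\gamma_0$ is negligible on $Q'$. Similarly, up to a negligible error, $h*\Psi_j$ agrees on $Q'$ with
$$W_j(x)=\delta_j\operatorname{Im}\big(\mathcal Fh(\xi_j)e^{2\pi i\xi_j\cdot x}\big).$$
By (8) and (9), this sinusoid has amplitude $\nu/\sqrt T$ up to logarithmic factors. Write $W_\sigma=\sum_j\sigma_jW_j$. For good $\sigma$, the gap $g_a-g_{a'}$ equals $\kappa W_\sigma$ on $Q'$ up to a negligible error.

Let $y_t(x)=2\pi_t(a|x)-1\in[-1,1]$, a function determined by the first $t-1$ rounds. Since $a'$ is at least as good as every action other than $a$, (1) shows that the Bayesian regret in round $t$ is, up to a negligible error, at least
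$$\frac\kappa2\,\mathbb E\int_{Q'}\big(|W_\sigma|-y_tW_\sigma\big)\ \ge\ \frac\kappa2\Big(\mathbb E\int_{Q'}|W_\sigma|-\mathbb E\int_{Q'}|W_{\bar\sigma}|\Big). \tag{14}$$

For the first term, Khintchine's inequality and Cauchy–Schwarz give $\mathbb E|W_\sigma(x)|\ge(3M)^{-1/2}\sum_j|W_j(x)|$. Since $\|\xi_j\|_\infty>6$ and $L\ge1$, the average of $|W_j|$ over $Q'$ is at least a quarter of its amplitude. Thus
$$\mathbb E\int_{Q'}|W_\sigma|\gtrsim\nu\sqrt{M/T}.$$

For the second term, (9) and (10) show that the functions $\chi(x)e^{2\pi i\xi_j\cdot x}$ have disjoint Fourier supports, up to negligible errors in $L^2$. As $\chi=1$ on $Q'$, it follows that $\|W_{\bar\sigma}\|_{L^2(Q')}\lesssim\nu\|\bar\sigma\|_2/\sqrt T$. By (13),
$$\mathbb E\int_{Q'}|W_{\bar\sigma}|\lesssim\nu^{3/2}\sqrt{M/T}.$$

Now take $\nu=\log^{-C}T$, with $C$ so large that the second term of (14) is at most half of the first. Every round then costs $\gtrsim\sqrt{N/T}$, and the total regret is $\gtrsim\sqrt{TN}$. ∎

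*Gaussian reward noise.* Suppose each $\phi_i(b,\cdot)$ takes at most two values and rewards are $\mathcal N(f,1)$. With $\varphi$ the standard normal density, use $k_{b,r}=p\,\varphi(r-f(b,\cdot))$ in Step 4. The factor $\varphi(r-f(b,\cdot))$ is an affine function of $\phi_i(b,\cdot)$, so $|\mathcal Fk_{b,r}|\le C\varphi(r)e^{|r|/2}F$. Also $k_{b,r}\ge\varphi(r)e^{-|r|/2-1/8}p$ and $\int k_{b,r}\,dr=p$. On $Q_{3L/4}$, the sum over $r$ in (12) becomes an integral against the integrable weight $\varphi(r)e^{3|r|/2}$. The rest of the proof is unchanged.
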